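\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\acc}{\operatorname{acc}}
\newcommand{\rob}{\operatorname{rob}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Y}{\mathbb{Y}}

\begin{document}

\title{Bayes Errors Bound Certified Robust Accuracy:\\ A Proof by Shifting the Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Proof by Shifting the Classifier}
\institute{}
\maketitle

\begin{abstract}
Certified training protects neural networks against adversarial examples, but it costs accuracy. Zhang and Sun attribute part of this cost to the data. Robust accuracy is limited by the Bayes error of the distribution convolved with the vicinity, and this error is at least the original Bayes error. In this work, we prove both statements at once. Every shifted copy of a classifier has an accuracy between the classifier's robust accuracy and the Bayes accuracy, and we average over the shift. The proof uses no density, posterior or optimal classifier, and it also applies within a fixed fully connected architecture. A second average gives their bound on the irreducible robustness error. Finally, we show that a closed-form refinement, which they state without proof, is false: a threshold classifier exceeds it on two Gaussian classes.
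\end{abstract}

\section{Introduction}

Neural networks are used in systems where a wrong prediction is costly, and small perturbations of an input can cause such predictions~\cite{szegedy}. Certified training~\cite{mueller} responds by producing networks whose robustness can be verified. These networks are markedly less accurate than ordinary ones, so it is natural to ask how much of the loss is unavoidable.

Zhang and Sun~\cite{zs} approach this question through the Bayes error $\beta_D$, the least error of any classifier on a distribution $D$. Let $D'$ be the convolution of $D$ with the uniform distribution on the allowed perturbations. Their main result, given by their Theorems~1 and~2 together, is
\begin{equation}\label{eq:main}
  \text{certified robust accuracy on } D\ \le\ 1-\beta_{D'}\ \le\ 1-\beta_D .
\end{equation}
Their Theorem~3 is a companion bound for a stricter notion of robustness.

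Existing arguments treat the two inequalities in~\eqref{eq:main} separately. The first compares a worst-case perturbation with a random one. The second comes from a computation with class densities~\cite{zs}, or from the data processing inequality for Bayes risk~\cite{liu,xu,rooyen}. We observe that one quantity gives both. Shift the classifier by an allowed perturbation and measure its ordinary accuracy on $D$. Whatever the shift, this accuracy lies between the two ends of~\eqref{eq:main}, and its mean is the accuracy on $D'$. Fixing the value of independent noise is a classical device of decision theory, and we do not claim it. The simplification is that a single use of it proves all of~\eqref{eq:main} from the definitions.

We have two aims. The first is to give this proof, along with an equally short proof of the companion bound (Sect.~\ref{sec:method}). The second is to settle what more can be claimed (Sect.~\ref{sec:examples}). Theorem~1 of~\cite{zs} is worded informally. We prove it in the form that yields~\eqref{eq:main}, and show that the stronger reading, in which robust accuracy on $D$ and accuracy on $D'$ have the same maximisers, is false. We also refute the closed formula from which the numerical bounds in~\cite{zs} are computed.

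\section{Preliminary and Problem Definition}\label{sec:background}

This section fixes the notation for robustness and Bayes errors, and then states the problem. Let $\Y$ be a set of $N\ge2$ labels, and let $(X,Y)$ have an arbitrary distribution $D$ on $\R^n\times\Y$.

\begin{definition}[Classifier]
A classifier is a Borel map $h:\R^n\to\Y$. Its accuracy on $D$ is $\acc_D(h)=P(h(X)=Y)$.
\end{definition}

\subsection{Robustness of a Classifier}

As in~\cite{zs}, vicinities are translation invariant. The vicinity of $x$ is $x+\V$, where $\V$ is a Borel set of finite positive volume that contains $0$, \emph{e.g.}, an $L^p$ ball of radius $\epsilon$. The vicinity function $v$ is the uniform probability density on $\V$.

\begin{definition}[Robustness]
A classifier $h$ is robust at $(x,y)$ if $h(x+u)=y$ for all $u\in\V$. Its robust accuracy $\rob_D(h)$ is the probability that it is robust at $(X,Y)$.
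\end{definition}

A sound verifier accepts an example only if $h$ is robust there. Certified robust accuracy, the probability of acceptance, is therefore at most $\rob_D(h)$, with equality for a complete verifier. Hence it suffices to bound $\rob_D(h)$.\footnote{Projections of Borel sets are measurable for the completion of any Borel probability measure, so events that quantify over $u$ have probabilities; see~\cite{pydi}. Inputs confined to a box, such as images with an $L^p$ vicinity, are covered by composing $h$ with coordinatewise clipping. Clipping $x+u$ moves it no farther from $x$, so robust accuracy is unchanged.}

\subsection{Bayes Error of a Distribution}

Of the two equivalent definitions of the Bayes error given in~\cite{zs}, we use the one that does not mention posteriors.

\begin{definition}[Bayes error]\label{def:bayes}
The Bayes error of $D$ is $\beta_D=1-\sup_h\acc_D(h)$, where $h$ ranges over all classifiers.
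\end{definition}

The convolved distribution $D'=D*v$ is the distribution of $(X+U,Y)$, where $U$ has density $v$ and is independent of $(X,Y)$. If $D$ has joint density $p(x,k)$, then $D'$ has joint density $q(\cdot,k)=p(\cdot,k)*v$.

\medskip
\noindent\textbf{Problem Definition} We seek a proof of~\eqref{eq:main}, for every $D$, $\V$ and $N$, that goes directly from these definitions to the conclusion. We ask the same for the companion bound.

\section{An Upper Bound of Robustness from Averaging}\label{sec:method}

Both proofs in this section follow one plan. We write down a family of classifiers, note that each has error at least $\beta_D$, and average over the family.

\subsection{Shifted classifiers give both inequalities}

The first family consists of the shifts $h_u(x)=h(x+u)$ of a given classifier.

\begin{theorem}[Theorems 1 and 2 of~\cite{zs}]\label{thm:main}
For every distribution $D$ and every classifier $h$,
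\begin{equation}\label{eq:each}
  \rob_D(h)\ \le\ \acc_{D'}(h)\ \le\ 1-\beta_D .
\end{equation}
Consequently, $\sup_h\rob_D(h)\le1-\beta_{D'}\le1-\beta_D$.
\end{theorem}

\begin{proof}
For every $u\in\V$,
\begin{equation}\label{eq:shift}
  \rob_D(h)\ \le\ \acc_D(h_u)\ \le\ 1-\beta_D ,
\end{equation}
because $h_u$ is correct wherever $h$ is robust, and $h_u$ is itself a classifier. Average~\eqref{eq:shift} over $u$. The outer terms are constant, and by Fubini's theorem the middle term becomes
\[
  \int P\big(h(X+u)=Y\big)\,v(u)\,du=P\big(h(X+U)=Y\big)=\acc_{D'}(h).
\]
This gives~\eqref{eq:each}, and the supremum over $h$ gives the last claim.\qed
\end{proof}

Intuitively, to test $h$ on $D'$ is to test a randomly chosen shift of $h$ on $D$. Robustness asks all the shifts to be right at once, and no shift can beat the Bayes accuracy. The first inequality in~\eqref{eq:each} is the precise sense in which certified training moves a classifier towards $D'$: any robust accuracy reached on $D$ is also reached as ordinary accuracy on $D'$.

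The proof compares $h$ only with its own shifts. It therefore applies to restricted families of models, which need not contain a Bayes classifier.

\begin{corollary}\label{cor:class}
If a family $\mathcal H$ of classifiers is closed under shifts, then
\[
  \sup_{h\in\mathcal H}\rob_D(h)\ \le\ \sup_{h\in\mathcal H}\acc_{D'}(h)\ \le\ \sup_{h\in\mathcal H}\acc_D(h).
\]
\end{corollary}

\begin{proof}
Repeat the proof with $\sup_{g\in\mathcal H}\acc_D(g)$ on the right of~\eqref{eq:shift}.\qed
\end{proof}

For instance, $\mathcal H$ may consist of all networks of one architecture whose first layer is fully connected with a free bias, since $W(x+u)+b=Wx+(b+Wu)$.

\subsection{Constant guesses bound the irreducible robustness error}

The companion bound concerns a stricter requirement, under which the neighbours of an input must also receive their own true labels. To state it, fix a Borel joint density $p(x,k)$ of $D$. The reference measure on $\R^n$ may be Lebesgue measure, as in~\cite{zs}, or any other $\sigma$-finite measure.

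We call $h$ \emph{strictly robust} at $(x,y)$ if it is robust there and $h(x')=k$ whenever $x'\in x+\V$ and $p(x',k)>0$. The irreducible robustness error $\zeta^\sharp_D$ is the infimum over $h$ of the probability that $h$ is not strictly robust at $(X,Y)$. The inputs with an uncertain label, and the inputs whose vicinity contains one, form the sets
\begin{align*}
  \K_D&=\{x: p(x,k)>0\text{ for at least two labels }k\},\\
  \K_D^+&=\{x:(x+\V)\cap\K_D\ne\emptyset\}\ \supseteq\ \K_D .
\end{align*}

\begin{theorem}[Theorem 3 and Corollary 1 of~\cite{zs}]\label{thm:strict}
For every distribution $D$,
\[
  \zeta^\sharp_D\ \ge\ P(X\in\K^+_D)\ \ge\ P(X\in\K_D)\ \ge\ \frac{N}{N-1}\,\beta_D\ \ge\ \beta_D .
\]
\end{theorem}

\begin{proof}
A classifier cannot output two labels at a point of $\K_D$, so it is never strictly robust on $\K_D^+$. This gives the first two inequalities.

For $k\in\Y$, let $g_k$ output $k$ on $\K_D$ and the only label of positive density elsewhere (or $k$, if there is none). Since $p(X,Y)>0$ almost surely, the error of $g_k$ is $P(X\in\K_D,\,Y\ne k)$, and this is at least $\beta_D$. Summing over $k$ gives $(N-1)\,P(X\in\K_D)\ge N\beta_D$.\qed
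\end{proof}

The observation in the first paragraph is Zhang and Sun's. The second paragraph replaces their computation with posteriors. They write $P(X\in\K_D)$ as $\int\lceil1-\max_kp(k\mid x)\rceil\,p(x)\,dx$. Their Corollary~2 goes on to estimate the mass of the margin $\K_D^+\setminus\K_D$ by isoperimetry, whereas we keep this mass exact.

\section{Examples and Results}\label{sec:examples}

The proofs above are complete. We now examine whether their conclusions can be strengthened, through three research questions. All densities in this section are with respect to Lebesgue measure. Since $\acc_D(h)=\int p(x,h(x))\,dx$, a classifier is a Bayes classifier exactly when it picks a label of largest density almost everywhere.

\medskip
\noindent\emph{RQ1: Is the growth of the Bayes error strict?} It is not when the label is independent of the input. In that case the best constant classifier gives equality throughout~\eqref{eq:each}. However, the proof shows that equality is rigid, because it forces almost every shift of one classifier to be optimal.

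\begin{proposition}\label{prop:growth}
Suppose that at almost every $x\in\R^n$ a unique label $g(x)$ maximises $p(x,\cdot)$, and that $g$ is not almost everywhere constant. Then $\beta_D<\beta_{D'}$.
\end{proposition}

\begin{proof}
Assume $\beta_D=\beta_{D'}$, and let $h$ be a Bayes classifier of $D'$. The mean of $\acc_D(h_u)$ then equals its upper bound in~\eqref{eq:shift}. Thus, for almost every $u\in\V$, we have $h_u=g$ almost everywhere. By Fubini's theorem, for each label $k$,
\[
  s_k(x):=\int \mathbf 1_{h(x+u)=k}\,v(u)\,du=\mathbf 1_{g(x)=k}\quad\text{for almost every }x .
\]
The function $s_k$ is continuous, as $|s_k(x)-s_k(x')|\le\|v(\cdot-x)-v(\cdot-x')\|_1$. The open set $\{0<s_k<1\}$ has measure zero, so it is empty. Since $\R^n$ is connected, every $s_k$ is constant. Hence $g$ is almost everywhere constant, a contradiction.\qed
\end{proof}

\noindent\emph{RQ2: Does the closed-form refinement hold?} At the end of their Sect.~3.2, Zhang and Sun state a smaller upper bound $1-\zeta_D$ on robust accuracy, without proof. It is used again in~\cite{zs2}. To define it, ``harden'' $D'$ by giving the whole density $\sum_kq(x,k)$ at each $x$ to the most likely label. Convolve the result with $v$ to obtain a distribution $D^\dagger$. Their formula is then
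\begin{equation}\label{eq:zeta}
  1-\zeta_D=\int_{\R^n\setminus\K_{D^\dagger}}\max_kq(x,k)\,dx .
\end{equation}
It fails in the standard Gaussian model of robust classification~\cite{bhagoji,dobriban}. From here on, $n=1$, $\V=[-\epsilon,\epsilon]$ and $\Y=\{-1,+1\}$.

\begin{proposition}\label{prop:gauss}
Let $Y$ be uniform and $X=\mu Y+Z$, where $Z$ is an independent standard normal variable and $\mu\ge2\epsilon>0$. Then $\rob_D(\operatorname{sign})>1-\zeta_D$.
\end{proposition}

\begin{proof}
Let $\Phi$ be the distribution function of $Z$. The density of $Z+U$ is $f(t)=(\Phi(t+\epsilon)-\Phi(t-\epsilon))/(2\epsilon)$, which is positive, even, and strictly decreasing in $|t|$. Since $q(x,k)=f(x-\mu k)/2$, the most likely label at $x\ne0$ is $\operatorname{sign}x$. Hence $\K_{D^\dagger}=(-\epsilon,\epsilon)$, and by symmetry
\[
  1-\zeta_D=P(\mu+Z+U\ge\epsilon)=\E\,\Phi(\mu-\epsilon+U)<\Phi(\mu-\epsilon)=\rob_D(\operatorname{sign}).
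\]
The strict inequality is Jensen's, since $\mu-\epsilon+U\ge0$ and $\Phi$ is strictly concave on $[0,\infty)$.\qed
\end{proof}

For $\epsilon=1$ and $\mu=2$, formula~\eqref{eq:zeta} gives $80.5\%$, while the threshold classifier has robust accuracy $84.1\%$. This accuracy is certified by evaluating the classifier at the two ends of the vicinity. The valid bounds are $1-\beta_{D'}\approx95.9\%$ and $1-\beta_D\approx97.7\%$. On other distributions, the failure is as large as possible.

\begin{proposition}\label{prop:comb}
Let $\epsilon=1$. For every $\delta>0$ and integer $M\ge2$, there are $D$ and $h$ with $\rob_D(h)=1$ and $1-\zeta_D\le\delta+2/M$.
\end{proposition}

\begin{proof}
Put $c_j=(2+2\delta)j$. Draw $j$ uniformly from $\{1,\dots,M\}$, draw $X$ uniformly from $(c_j-\delta,c_j+\delta)$, and set $Y=(-1)^j$. The vicinity of $X$ lies in $I_j=(c_j-1-\delta,\,c_j+1+\delta)$. These intervals are disjoint, so a classifier equal to $(-1)^j$ on each $I_j$ has robust accuracy $1$.

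On $I_j$, the density $q(\cdot,(-1)^j)$ is positive and at most $1/(2M)$, and the other label has density zero. Consecutive intervals share an endpoint, and every point at distance less than $1$ from such an endpoint is in $\K_{D^\dagger}$. For $1<j<M$, this leaves only $[c_j-\delta,c_j+\delta]$, which contributes at most $\delta/M$ to~\eqref{eq:zeta}. The two outer intervals contribute at most $1/M$ each.\qed
\end{proof}

These examples do not show that the figure of $67.49\%$ reported in~\cite{zs} can be exceeded on CIFAR-10. They show that formula~\eqref{eq:zeta} does not establish it.

\medskip
\noindent\emph{RQ3: Does maximising robust accuracy on $D$ produce a Bayes classifier of $D'$?} This is the stronger reading of Theorem~1 of~\cite{zs}, and it also fails.

\begin{proposition}\label{prop:argmax}
Let $\epsilon=1$. There is a distribution $D$ for which no classifier maximises both $\rob_D$ and $\acc_{D'}$.
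\end{proposition}

\begin{proof}
With probability $0.4$, let $Y=+1$ and let $X$ be uniform on $[-0.1,0.1]$. Otherwise, let $Y=-1$ and let $X$ be uniform on $[-1.6,-1.4]\cup[1.4,1.6]$. On $[-0.9,0.9]$ we have $q(x,+1)=0.2$ and $q(x,-1)\le0.15$, so every Bayes classifier of $D'$ outputs $+1$ almost everywhere on this interval. The vicinity of each negative example contains $[0.6,0.9]$ or $[-0.9,-0.6]$. Such a classifier therefore has robust accuracy at most $0.4$, whereas the constant classifier $-1$ has robust accuracy $0.6$.\qed
\end{proof}

\section{Related Works}

This work draws on two lines of research: the effect of noise on Bayes errors, and classifier-independent limits on robustness. The inequality $\beta_D\le\beta_{D'}$ is a case of the principle that garbling an observation cannot lower the Bayes risk, which goes back to Blackwell~\cite{blackwell}; see also~\cite[Chap.~2]{dgl}. The proof in~\cite{zs} assumes class densities, expresses each Bayes error through the integral of their maximum, exchanges the maximum with the convolution, and uses that convolution preserves integrals. The link to robustness is argued separately. Liu et al.~\cite{liu} show that the Bayes error is concave under mixtures and does not decrease under processing, and Turgeman and Tirer~\cite{turgeman} reprove the latter for two classes. Our average is an instance of the concavity argument, since $D'$ is a mixture of translates of $D$.

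The closest proofs are those of Xu and Raginsky~\cite[Lemma~1]{xu} and van Rooyen~\cite[Theorem~24]{rooyen}. They treat general noise channels, and rest on the idea that a decision maker can simulate the channel. This yields a randomised rule, so reaching $\beta_D$ takes the further step of removing the randomness. Reaching~\eqref{eq:main} then takes a separate comparison of random with worst-case perturbations~\cite{pydi,robey}. These arguments are already short, and the idea behind our upper inequality is theirs and Blackwell's. What we save is the assembly: no channel or randomised rule is constructed, and the single line~\eqref{eq:shift} supplies both comparisons. It also gives Corollary~\ref{cor:class}, which has no analogue for general processing, since a feature map can improve the best accuracy of linear classifiers.

Sharper limits on robustness come from optimal transport. The optimal robust error has been characterised for two classes by Bhagoji et al.~\cite{bhagoji} and by Pydi and Jog~\cite{pydi}, and for many classes, with probabilistic classifiers, by Garc\'{\i}a Trillos et al.~\cite{trillos}. In those works the perturbation may depend on the example, and uniform noise is just one strategy of the adversary. We use none of these characterisations, but they are the appropriate substitute for~\eqref{eq:zeta} when an exact value is wanted.

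\section{Conclusion}

We have revisited the Bayes-error bound on certified robust accuracy. The bound follows by averaging the accuracies of the shifts of one classifier, and it holds for every distribution and within every shift-closed family of models. Averaging over constant guesses gives the bound on the irreducible robustness error. The closed-form refinement is false in general, so numerical limits derived from it need another justification.

\end{document}
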